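# How Many Rounds Does Query-Optimal Clustering Need? Linearly Many Subset Queries in Two Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A subset query returns the number of hidden clusters that meet a chosen set of points. Recovering a clustering of $n$ points takes $\Theta(n)$ such queries. However, the known optimal algorithm uses a number of rounds that grows logarithmically with the number $k$ of clusters, and the best published two-round bound is $O(n\log k)$. We close this gap. Two rounds and $O(n)$ expected queries suffice for every clustering, and three rounds and $O(n)$ queries suffice deterministically. Both algorithms are always correct, run in polynomial time, and need no bound on $k$. The analysis has two parts. First, we show that once approximate sets of representatives are fixed on a hierarchy of blocks, one round of $O(n)$ queries assigns all points. Second, we show that a block of $N$ points yields such a set after only $O(N/\log N)$ queries, so all levels of the hierarchy can be processed at once. Since one round needs superlinearly many queries, the randomized round complexity of query-optimal clustering is exactly two.

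## 1 Introduction

In interactive clustering, a learner recovers a ground-truth partition by questioning an oracle, such as a pool of crowd workers. Two resources matter: the number of queries, and the number of *rounds* in which they are asked. Pairwise same-cluster queries are expensive in both respects. They cost $\Theta(nk)$ queries with full adaptivity and $\Theta(n^2)$ in one round, even for three clusters [1, 2].

Subset queries [1, 5] are much more economical. The task is the following: *given $n$ points with an unknown partition into clusters, and an oracle that reports how many clusters meet any chosen subset, recover the partition exactly.* At least $\Omega(n)$ queries are necessary. Chakrabarty and Liao [5] attain $O(n)$ with an algorithm that takes $O(\log k)$ rounds (see [2]). Black, Lee, Mazumdar and Saha [1] use two rounds and $O(n\log k)$ queries, leaving a gap to the linear lower bound [1, Table 1].

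Must one of the two resources grow with $k$? A linear algorithm has to extract about $\log k$ bits from a typical answer. The known way to do so is coin weighing, which applies to sets whose points lie in distinct clusters. In [5] such sets are built by successive merges, and [1, Section 1.2] identifies this dependence as the obstacle to removing adaptivity. We therefore ask two questions. (i) What must be known about a clustering so that one further round of $O(n)$ queries determines it? (ii) Can this knowledge be acquired at all scales in parallel, with $O(n)$ queries in total?

Our contributions are:

1. **Assignment in one round.** Given a *core* (an approximate set of representatives) for each block of a fixed hierarchy, one round recovers the clustering. It uses $O(n)$ queries plus a term measuring the imprecision of the cores (Theorem 2).
2. **Cores from sublinearly many queries.** An accurate core of $N$ points can be found with $O(N/\log N)$ queries, in one randomized round or two deterministic rounds (Lemmas 3–5).
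3. **Optimal queries in two rounds.** A zero-error randomized algorithm recovers every clustering in two rounds with $O(n)$ expected queries (Theorem 3). Neither resource can be improved at linear query cost.
4. **Optimal queries in three deterministic rounds** (Theorem 4). In two deterministic rounds, we improve $O(n\log k)$ to $O(n\log\log k)$ (Proposition 1).

To our knowledge, no $O(n)$-query algorithm with any constant number of rounds was previously known for unrestricted $k$. Appendix A lists the notation.

## 2 Related Work and Preliminaries

### 2.1 Clustering with Subset Queries

Besides the results above, Black et al. [1] give a randomized one-round algorithm with $O(n\log k\,(\log k+\log\log n)^2)$ queries. For balanced clusters, they give a randomized two-round algorithm with $O(n\log\log k)$ queries. Black, Mazumdar and Saha [2] and Chakrabarty, Dudeja and Saulpic [4] study round complexity for pair queries and for subset queries of bounded size. Their bounds for counting queries carry logarithmic factors, which are exactly what is at stake here.

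Let $U$ be the set of $n$ points. For $S\subseteq U$, let $r(S)$ be the number of clusters meeting $S$, and let $\operatorname{sp}(S)$ be the union of those clusters. Write
$$r(X\mid H)=r(X\cup H)-r(H)$$
for the number of clusters that meet $X$ and miss $H$. A set $S$ is *independent* if $r(S)=|S|$. Two points are *mates* if they are in the same cluster. The queries of a round may depend only on the answers from earlier rounds and on the algorithm's coins. Logarithms are in base 2.

**Definition 1.** A *core* of $B\subseteq U$ is a pair $(I,R)$ of disjoint subsets of $B$ such that $I$ is independent and $I\cup R$ meets every cluster that meets $B$. We call $R$ the *residue*. The core is *exact* if $R=\emptyset$.

Querying all prefixes of an ordering of $B$ reveals the first point of each cluster. This gives an exact core in one round, at a cost of $|B|$ queries.

### 2.2 Coin Weighing

**Theorem 1 (Lindström [8]; Cantor and Mills [3]).** *For every $d\ge1$ there is a family of $O(d/\log(d+1))$ subsets $X\subseteq[d]$ such that every $v\in\{0,1\}^d$ is determined by the sums $\sum_{x\in X}v_x$. Construction and decoding take polynomial time.*

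Appendix B.1 recalls a standard construction.

## 3 Cost Analysis of Assignment to Fixed Cores

We bound the cost of the final round by splitting it into a matching cost and a residue cost. The proofs of all statements are in Appendix B.

### 3.1 Cost Decomposition

Assume $n=4^a$ with $a\ge2$. This can be arranged by adding one cluster of dummy points, whose effect on each answer is known. Set
$$a_0=0,\qquad a_{i+1}=\min\{a,\ \lfloor 31a_i/30\rfloor+1\},\qquad N_i=4^{a_i},$$
and let $h$ be the first index with $a_h=a$. Fix an order of $U$. The *level-$i$ blocks* are obtained by cutting $U$ into consecutive intervals of length $N_i$. A block $B$ at level $i<h$ lies in a unique *parent* $B^+$ at level $i+1$.

The $a_i$ are distinct integers, and $a_i\ge(31/30)^{i-1}$ for $1\le i<h$. Hence $h=O(\log\log n)$ and, for every fixed $\gamma>0$,
$$N_{i+1}\le4N_i^{31/30},\qquad \sum_{i=1}^h\frac1{\log N_i}=O(1),\qquad \sum_{i=0}^{h-1}\frac{\log^3N_{i+1}}{N_i^{\gamma}}=O(1).\tag{1}$$

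**Definition 2.** A *core system* consists of a core $(I(B),R(B))$ for every block $B$, where the cores at levels $0$ and $h$ are exact. The *height* $\lambda(x)$ of a point is the largest $i$ such that $x\in I(B)\cup R(B)$ for the level-$i$ block $B$ containing $x$.

Cores at different levels need not be nested or otherwise related. This is what allows them to be computed in parallel.

A point of height $i<h$ has a mate in the core of its level-$(i+1)$ block, and that mate has greater height. It suffices to find one such mate for each point. There are two cases: both points lie in the independent parts of their cores, or at least one lies in a residue.

### 3.2 Matching Cost

The first case uses the simulation of sums by subset queries from [5], together with a bitwise reconstruction of a matching in the style of [6].

**Lemma 1 (Matching two independent sets).** *Let $D,T$ be known independent sets, with $D\neq\emptyset$. One round of*
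$$O\!\left(\frac{|D|\log(|T|+1)}{\log(|D|+1)}\right)$$
*queries finds, for each $x\in D$, its mate in $T$ or the fact that it has none. The procedure is deterministic and takes polynomial time.*

### 3.3 Residue Cost

A residue may contain many points of one cluster, so Lemma 1 cannot compare two residues. Very small residues can be compared by pair queries. For larger ones we use the next lemma. Its proof uses random sets at all scales, as in the construction of selective families [7].

**Lemma 2 (Clustering a residue).** *For every $M\ge2$ there is a fixed family of $O(M\log^3M)$ queries that determines the clustering of any $M$ points. Decoding takes polynomial time, and the family can be found in time $2^{O(M^2\log^2M)}$.*

### 3.4 Total Cost

For a block $B\ne U$, put $m_B=|R(B)|+|R(B^+)|$.

**Theorem 2 (Assignment to fixed cores).** *Given a core system, one deterministic round recovers the clustering using*
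$$\underbrace{O(n)}_{\text{matching cost}}+\underbrace{O\Big(\sum_{B\ne U}\big[m_B\log|B^+|+c_B\big]\Big)}_{\text{residue cost}}$$
*queries. One may take either $c_B=|R(B)|\,|R(B^+)|$ or $c_B=m_B\log^3(m_B+1)$. Apart from finding the families of Lemma 2 for the second choice, the running time is polynomial.*

The two terms behave differently.

1. **Matching cost.** This term is linear for every core system. As in [5], large matchings are charged to their points, and the costs of small matchings form a convergent series.
2. **Residue cost.** By (1), this term is linear as soon as each block of size $N$ has a residue of size $O(N^{15/16})$.

## 4 Construction of Cores with Sublinearly Many Queries

Prefix queries at every level would cost $\Theta(n\log\log n)$. By (1), saving a factor $\log N$ on blocks of size $N$ makes the total linear. Throughout this section, $B$ is a block of size $N=4^b$ with $b\ge1$, and
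$$\ell=2^{\lfloor b/16\rfloor}\le N^{1/32}.$$

### 4.1 Scanning a Block

Take any order of $B$ and cut it into consecutive *segments* $Q_1,Q_2,\dots$ of length $\ell$. Put $H_j=Q_1\cup\dots\cup Q_{j-1}$.

**Definition 3.** Segment $Q_j$ is *spoiled* if it contains two points of a cluster that misses $H_j$.

An unspoiled segment can be far from independent. Nevertheless, $r(\cdot\mid H_j)$ is additive on it, so coin weighing applies. Moreover, additivity can be checked in the same round as the weighings. The check is a counting version of the binary singleton test in [1, Lemma 1.11].

**Lemma 3 (Scan).** *For any given order of $B$, one round of $O(N/\log N)$ queries produces a core whose residue is the union of the spoiled segments. The procedure is deterministic and takes polynomial time.*

### 4.2 A Random Order

Each cluster can spoil only the segment in which it first appears. Large clusters are few, and small clusters rarely have their first two points close together.

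**Lemma 4.** *For a uniformly random order of $B$, the scan returns a residue with $\mathbb E|R|\le N^{1/16}$.*

### 4.3 A Deterministic Order

When $\ell\ge2$, any single order can have all its segments spoiled. We instead prepare several orders from the parallel classes of an affine plane. For each one, a cheap score bounds the number of spoiled segments without locating them.

**Lemma 5.** *One deterministic round of $O(N^{4/5})$ queries finds, in polynomial time, an order of $B$ for which the scan returns a residue with $|R|\le\frac32N^{15/16}$.*

## 5 From Cores to Exact Recovery

Combining Theorem 2 with Lemmas 3 and 4 gives the main result.

**Theorem 3 (Two rounds).** *There is a randomized polynomial-time algorithm that recovers every clustering of $n$ points in two rounds with $O(n)$ expected subset queries. It is always correct and needs no information about the number or sizes of the clusters.*

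By Markov's inequality, aborting when the second round is too large gives a worst-case bound of $O(n)$ queries with success probability $0.99$. Replacing Lemma 4 by Lemma 5 removes randomness at the price of one round.

**Theorem 4 (Three deterministic rounds).** *There is a deterministic polynomial-time algorithm that recovers every clustering of $n$ points in three rounds with $O(n)$ subset queries. It needs no information about the number or sizes of the clusters.*

**Proposition 1 (Two deterministic rounds).** *Given an upper bound $k\ge4$ on the number of clusters, a deterministic polynomial-time algorithm recovers the clustering in two rounds with $O(n\log\log k)$ subset queries.*

## 6 Round Optimality

The query bound in Theorems 3 and 4 is optimal for any number of rounds. Indeed, there are $2^{n-1}$ partitions into at most two clusters, and on these each query has at most two possible answers. For completeness, we include an entropy argument showing that the second round cannot be removed.

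**Proposition 2.** *A one-round randomized algorithm that recovers every clustering of $n$ points with probability at least $2/3$ makes $\omega(n)$ queries in expectation.*

**Thus the least number of rounds in which a randomized algorithm can cluster with $O(n)$ subset queries is exactly two.**

## 7 Discussion

**Comparison with earlier bounds.** Theorem 3 has the query count of [5] and the round count of [1].

| Result | Rounds | Queries | Type |
|---|---|---|---|
| [5] | $O(\log k)$ | $O(n)$ | deterministic |
| [1] | 2 | $O(n\log k)$ | deterministic |
| [1] | 2 | $O(n\log\log k)$ | randomized, balanced clusters only |
| Proposition 1 | 2 | $O(n\log\log k)$ | deterministic |
| **Theorem 3** | **2** | $O(n)$ | randomized, zero error |
| **Theorem 4** | **3** | $O(n)$ | deterministic |

## 8 Conclusions

Query-optimal clustering does not require successive merges. Approximate representatives can be found at every scale simultaneously, because the cost per point decreases geometrically with the level. Once they are fixed, one round links each point to a representative at a higher level. This gives $O(n)$ queries in two randomized rounds or three deterministic rounds. Appendix C lists what remains open.

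## References

[1] H. Black, E. Lee, A. Mazumdar and B. Saha. Clustering with non-adaptive subset queries. *NeurIPS*, 2024. Full version: arXiv:2409.10908.

[2] H. Black, A. Mazumdar and B. Saha. Learning partitions with optimal query and round complexities. arXiv:2505.05009, 2025.

[3] D. G. Cantor and W. H. Mills. Determination of a subset from certain combinatorial properties. *Canadian Journal of Mathematics*, 18, 1966.

[4] D. Chakrabarty, A. Dudeja and D. Saulpic. Randomized algorithms for learning partitions with near optimal query complexity in constant rounds. arXiv:2608.02176, 2026.

[5] D. Chakrabarty and H. Liao. Learning partitions using rank queries. arXiv:2409.13092, 2024.

[6] V. Grebinski and G. Kucherov. Optimal reconstruction of graphs under the additive model. *Algorithmica*, 28, 2000.

[7] J. Komlós and A. G. Greenberg. An asymptotically fast nonadaptive algorithm for conflict resolution in multiple-access channels. *IEEE Transactions on Information Theory*, 31, 1985.

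[8] B. Lindström. On a combinatorial problem in number theory. *Canadian Mathematical Bulletin*, 8, 1965.

## Appendix A. Notations

| Notation | Description |
|---|---|
| $r(S)$, $\operatorname{sp}(S)$ | Number and union of the clusters meeting $S$ |
| $r(X\mid H)$ | Number of clusters meeting $X$ and missing $H$ |
| $N_i$, $h$ | Block size at level $i$, and the top level |
| $B^+$ | Parent of block $B$ |
| $I(B)$, $R(B)$ | Independent part and residue of the core of $B$ |
| $\lambda(x)$ | Highest level at which $x$ belongs to a core |
| $\ell$ | Segment length in a scan |

## Appendix B. Proofs

### B.1 A Construction for Theorem 1

Let $W_0=(1)$ and
$$W_{j+1}=\begin{pmatrix}W_j&W_j&\mathrm{Id}\\ W_j&-W_j&0\end{pmatrix}.$$
Then $W_j$ has $2^j$ rows and $(j+2)2^{j-1}$ columns. For a binary vector $(u,v,z)$, the two halves of its image under $W_{j+1}$ sum to $2W_ju+z$. Parity reveals $z$, hence $W_ju$ and $W_jv$, and we recurse.

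All entries lie in $\{0,\pm1\}$, so each row is evaluated by two subset sums. Take the least $j$ that provides at least $d$ columns and discard the surplus columns. This uses $2^{j+1}=O(d/\log(d+1))$ sums. ∎

### B.2 Proof of Lemma 1

Number the points of $T$ by $1,\dots,|T|$. For each of the $\lceil\log(|T|+1)\rceil$ bit positions $\beta$, let $T_\beta$ be the set of points whose number has a one in position $\beta$. For $X\subseteq D$, independence of $X$ and of $T_\beta$ gives
$$|X\cap\operatorname{sp}(T_\beta)|=|X|+|T_\beta|-r(X\cup T_\beta).$$
So one query gives one subset sum of the indicator vector of $D\cap\operatorname{sp}(T_\beta)$. Apply Theorem 1 for all $\beta$ in parallel. The bits obtained for $x\in D$ spell the number of its unique mate in $T$, and they are all zero if it has none. ∎

### B.3 Proof of Lemma 2

*Step 1: a family of tests.* Let $A,A'$ be disjoint sets of the same size $m$, a power of two. A *test* is a pair $(x,S)$ with $x\in A$ and $S\subseteq A'$. We claim that some list of $O(m\log^2(2m))$ tests has the following property.

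> (∗) For every nonempty $C\subseteq A$ and all disjoint $Y,Y'\subseteq A'$ with $|Y|\le|C|$ and $|Y'|=\max\{|Y|,1\}$, some test has $x\in C$, $S\cap Y=\emptyset$ and $S\cap Y'\ne\emptyset$.

For each $x\in A$ and each $t\in\{1,2,4,\dots,m\}$, draw $\lceil50\ln(m+1)\rceil$ independent sets $S$. Each contains every point of $A'$ independently with probability $1/(2t)$.

Fix $C,Y,Y'$, put $c=|C|$, and choose $t$ with $|Y'|\le t<2|Y'|$. A set drawn at this scale misses $Y$ with probability at least $1/2$. Independently, it meets $Y'$ with probability at least $1-e^{-1/4}>1/5$. Thus (∗) fails for this triple with probability at most
$$(9/10)^{50c\ln(m+1)}\le(m+1)^{-5c}.$$
There are at most $(m+1)^{3c}$ triples with $|C|=c$, and $\sum_{c\ge1}(m+1)^{-2c}<1$. So the required list exists.

A list is described by $O(m^2\log^2(2m))$ bits, and (∗) can be checked in time $2^{O(m)}$. Exhaustive search therefore finds one within the stated time.

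*Step 2: merging two halves.* For every test, query $S$ and $S\cup\{x\}$. This reveals whether $S$ contains a mate of $x$. Do the same with $A$ and $A'$ exchanged. We show that these answers, together with the clusterings of $A$ and of $A'$, determine the clustering of $A\cup A'$.

Let $C$ be a cluster of $A$, and let $C^*=A'\cap\operatorname{sp}(C)$ be its partner. The candidates for $C^*$ are the clusters of $A'$ and the empty set. A candidate *survives* if it agrees with all tests $(x,S)$ having $x\in C$. The true partner always survives.

Suppose $|C^*|\le|C|$, and let $Z\ne C^*$ be another candidate. The sets $Z$ and $C^*$ are disjoint and not both empty. Let $Y$ be the smaller of the two, and let $Y'$ be a subset of the other of size $\max\{|Y|,1\}$. Since $|Y|\le|C|$, property (∗) gives a test with $x\in C$ whose set meets exactly one of $Z$ and $C^*$. Hence $Z$ does not survive.

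Join each cluster, on either side, to its surviving candidate whenever that candidate is unique. Every join is correct, and every true pair of partners is joined from its larger side.

*Step 3: recursion.* Pad the $M$ points to a power of two with dummy points, and halve recursively. The queries of Step 2 do not depend on any answers, so ask them at all nodes at once and decode from the leaves upward. Each of the $O(\log M)$ levels costs $O(M\log^2M)$ queries. ∎

### B.4 Proof of Theorem 2

For a block $B$ at level $i<h$, let
$$D(B)=\{x\in I(B):\lambda(x)=i\}.$$
This set is independent and is known from the core system. Run the following procedures for all such blocks in one round.

- (a) If $D(B)\neq\emptyset$, apply Lemma 1 to $D=D(B)$ and $T=I(B^+)$.
- (b) For each $y\in R(B^+)$, apply Lemma 1 to $D=\{y\}$ and $T=I(B)$.
- (c) For each $x\in R(B)$, apply Lemma 1 to $D=\{x\}$ and $T=I(B^+)$.
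- (d) Either query all pairs in $R(B)\times R(B^+)$, or apply Lemma 2 to $R(B)\cup R(B^+)$.

*Correctness.* Let $\lambda(x)=i<h$, and let $B$ be the level-$i$ block of $x$. Then $x\in D(B)\cup R(B)$. By Definition 1, $x$ has a mate $y\in I(B^+)\cup R(B^+)$. Procedures (a)–(d) cover the four possible locations of $(x,y)$, so they find such a mate. Let $x$ point to it.

We have $\lambda(y)\ge i+1$. Following pointers therefore stays within a cluster and ends at a point of height $h$, that is, a point of $I(U)$. The top core is exact, so $I(U)$ contains exactly one point of each cluster. Two points are mates if and only if their pointer paths end at the same point.

*Matching cost.* Let $B$ be at level $i$. By (1),
$$\log(|I(B^+)|+1)=O(\log(N_i+1)).\tag{2}$$
If $|D(B)|\ge\sqrt{N_i}$, then (a) costs $O(|D(B)|)$. Each point has only one height, so the sets $D(B)$ are pairwise disjoint over all blocks and levels. These blocks therefore cost $O(n)$ in total.

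If $|D(B)|<\sqrt{N_i}$, then (a) costs $O(\sqrt{N_i}\log(N_i+1))$. There are $n/N_i$ blocks at level $i$, so by (1) these blocks also cost $O(n)$ in total.

*Residue cost.* Procedures (b) and (c) cost $O(m_B\log|B^+|)$, and procedure (d) costs $O(c_B)$. ∎

### B.5 Proof of Lemma 3

Fix a segment $Q=Q_j$ and write $H=H_j$. Index the points of $Q$ by the binary strings of length $\log\ell$. Let $Q^{\beta,0}$ and $Q^{\beta,1}$ be the two halves defined by bit $\beta$. Query $H\cup X$ for each of the following sets $X$:

- the segment $Q$ itself;
- the $2\log\ell$ halves;
- the subsets of $Q$ given by Theorem 1.

The value $r(H)$ is supplied by the preceding segment, or is zero when $j=1$. Each segment costs $O(\ell/\log(\ell+1))$ queries. Since $\log(\ell+1)\ge\max\{1,\lfloor b/16\rfloor\}\ge b/32$, the total is $O(N/\log N)$.

The quantity
$$r(Q^{\beta,0}\mid H)+r(Q^{\beta,1}\mid H)-r(Q\mid H)$$
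counts the clusters that miss $H$ and meet both halves. Any two points of $Q$ differ in some bit. Hence $Q$ is spoiled if and only if this quantity is positive for some $\beta$, and the spoiled segments are identified without error.

If $Q$ is unspoiled, the points of $Q\setminus\operatorname{sp}(H)$ lie in distinct clusters. Then
$$r(X\mid H)=|X\setminus\operatorname{sp}(H)|\qquad\text{for all }X\subseteq Q,$$
and Theorem 1 recovers $Q\setminus\operatorname{sp}(H)$.

Let $I$ be the union of these recovered sets, and let $R$ be the union of the spoiled segments. Each point of $I$ is the first point of its cluster in the given order of $B$, so $I$ is independent. Conversely, the first point of each cluster meeting $B$ belongs to $I$ if its segment is unspoiled, and to $R$ otherwise. So $(I,R)$ is a core. ∎

### B.6 Proof of Lemma 4

A spoiled segment contains the first two points, within $B$, of some cluster. Consider a cluster with $c\ge2$ points in $B$, at positions $t_1<\dots<t_c$. The vector
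$$(t_1,\ t_2-t_1,\ \dots,\ t_c-t_{c-1},\ N+1-t_c)$$
is uniform over the compositions of $N+1$ into $c+1$ positive parts. Its coordinates are therefore identically distributed, and
$$\Pr[t_2-t_1\le\ell]=\Pr[t_1\le\ell]\le c\ell/N.$$
Summing over clusters, the expected number of spoiled segments is at most $\ell$. Thus $\mathbb E|R|\le\ell^2\le N^{1/16}$. ∎

### B.7 Proof of Lemma 5

*Step 1: candidate orders.* Put $p=2^b$ and identify $B$ with $\mathbb F_p^2$, where $\mathbb F_p$ is the field with $p$ elements. Choose $s=\lceil\sqrt p\rceil\le p$ distinct slopes in $\mathbb F_p$. For each slope $\delta$, the $p$ lines of slope $\delta$ partition $B$. Two distinct points lie on a common line for at most one slope.

The order associated with $\delta$ lists these lines $L_1,\dots,L_p$ one after another, each in an arbitrary fixed order. Since $\ell$ divides $p$, every segment lies within a line.

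*Step 2: the score.* Put $G_u=L_1\cup\dots\cup L_{u-1}$. For $t\in[\ell]$, let $L_{u,t}$ consist of the points of $L_u$ that occupy position $t$ in their segments. Define
$$\Phi(\delta)=\sum_{u=1}^p\Big(\sum_{t=1}^{\ell}r(L_{u,t}\mid G_u)-r(L_u\mid G_u)\Big).$$
One score takes $p(\ell+1)$ queries. All scores are obtained in one round with
$$sp(\ell+1)=O(p^{25/16})=O(N^{4/5})$$
queries. Choose the order with the smallest score.

For a cluster $C$ meeting $B$, let $L_u$ be the first line that meets it. Let $\nu_\delta(C)\in[\ell]$ be the number of indices $t$ with $C\cap L_{u,t}\ne\emptyset$. The cluster contributes only to the $u$-th summand of $\Phi(\delta)$, so
$$\Phi(\delta)=\sum_C(\nu_\delta(C)-1).\tag{3}$$

*Step 3: the score bounds the residue.* A spoiled segment contains the first two points of some cluster $C$. They lie on the first line meeting $C$ and occupy different positions in the segment, so $\nu_\delta(C)\ge2$. Different spoiled segments give different clusters. By (3), at most $\Phi(\delta)$ segments are spoiled, and $|R|\le\ell\,\Phi(\delta)$.

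*Step 4: some score is small.* A cluster contributes at most $\ell$ to (3). It contributes zero unless two of its points share a line of slope $\delta$.

At most $N/\sqrt s$ clusters have more than $\sqrt s$ points in $B$. The remaining clusters contain at most $N\sqrt s/2$ pairs of mates in $B$ altogether, and each pair shares a line for at most one slope. Averaging over the $s$ slopes gives
$$\min_\delta\Phi(\delta)\le\ell\Big(\frac N{\sqrt s}+\frac{N\sqrt s}{2s}\Big)=\frac{3\ell N}{2\sqrt s}.$$
Since $\ell^2\le N^{1/16}$ and $\sqrt s\ge N^{1/8}$, the chosen order has $|R|\le\frac32N^{15/16}$. ∎

### B.8 Proof of Theorem 3

*Round 1.* Query all prefixes of $U$ to obtain its exact core. For every block at levels $1,\dots,h-1$, draw an independent uniformly random order and apply Lemma 3. A singleton block $\{x\}$ has the core $(\{x\},\emptyset)$. By (1), the number of queries is
$$n+O\Big(\sum_{i=1}^{h-1}\frac n{\log N_i}\Big)=O(n).$$
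The result is a valid core system for every outcome of the coins.

*Round 2.* Apply Theorem 2 with pair queries in (d). The output is always correct, and the running time is polynomial.

Let $B$ be at level $i<h$. For a fixed hidden clustering, the residue of a block depends only on that block's random order. So $R(B)$ and $R(B^+)$ are independent random sets. Lemma 4 gives
$$\mathbb E\,m_B\le2N_{i+1}^{1/16},\qquad \mathbb E\,c_B=\mathbb E|R(B)|\cdot\mathbb E|R(B^+)|\le N_{i+1}^{1/8}.$$
By (1), the expected residue cost of $B$ is $O(\sqrt{N_i})$. The expected total residue cost is therefore $O\big(n\sum_iN_i^{-1/2}\big)=O(n)$. ∎

### B.9 Proof of Theorem 4

Applying Lemmas 5 and 3 at all intermediate levels would already give the query bound. To obtain polynomial time as well, we make the cores of large blocks exact, so that Lemma 2 is needed only on very small sets.

Let $i^*\ge1$ be the first level with $N_{i^*}\ge(\log n)^{1/4}$, and write $N_*=N_{i^*}$. By (1), $N_*=O((\log n)^{1/3})$. For a block $B$, let $F(B)$ be the set of first points of its clusters in the fixed order of $U$. Then $(F(B),\emptyset)$ is an exact core.

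*Round 1.* Find $F(A)$ for every level-$i^*$ block $A$ by prefix queries. Apply Lemma 5 to every block at levels $1,\dots,i^*-1$. The cost is $n+O\big(n\sum_iN_i^{-1/5}\big)=O(n)$.

*Round 2.* Scan every block at levels $1,\dots,i^*-1$ in its chosen order. By Lemma 3 and (1), this costs $O(n)$.

In the same round, find $F(B)$ for every block $B$ above level $i^*$, as follows. For each level-$i^*$ block $A\subseteq B$, let $H$ be the part of $B$ preceding $A$. Then
$$F(B)\cap A=F(A)\setminus\operatorname{sp}(H).$$
The set $F(A)$ is known and independent, so $r(X\mid H)=|X\setminus\operatorname{sp}(H)|$ for every $X\subseteq F(A)$. Theorem 1 thus finds $F(B)\cap A$ with $O(N_*/\log N_*)$ queries, including the query $H$. Each level costs $O(n/\log N_*)=O(n/\log\log n)$, and there are $O(\log\log n)$ levels. The total is $O(n)$.

*Round 3.* We now have a core system. Apply Theorem 2 with Lemma 2 in (d). For a block $B$ at level $i<h$, Lemma 5 and (1) give
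$$m_B\le3N_{i+1}^{15/16}\le12N_i^{31/32}.$$
By (1), the residue cost is
$$O\Big(\sum_{i<h}\frac n{N_i}\,N_i^{31/32}\log^3N_{i+1}\Big)=O(n).$$

*Running time.* Residues are empty at levels $i^*$ and above. So Lemma 2 is used only for $M\le N_*$ points, and its families are found in time $2^{O(N_*^2\log^2N_*)}=n^{o(1)}$. All other steps take polynomial time. ∎

### B.10 Proof of Proposition 1

After padding there are at most $k+1$ clusters. Let $j$ be the first level with $N_j\ge k+1$, or let $j=h$ if there is none. Then $N_{j-1}\le k$, so $j=O(\log\log k)$. Keep only the levels $0,\dots,j$ and $h$. If $j<h$, make $U$ the parent of every level-$j$ block.

In the first round, compute exact cores at all retained levels by prefix queries. This costs $O(n\log\log k)$.

In the second round, run the procedure of Appendix B.4 on this shortened hierarchy. The correctness proof is unchanged, and the residue cost is zero. The matching bound uses the parent only through (2). If $j<h$, that estimate still holds at level $j$, because $|I(U)|\le k+1\le N_j$. So the second round costs $O(n)$. ∎

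### B.11 Proof of Proposition 2

We use Fano's inequality in the following form. If every value of a random variable has probability at most $\rho$, then an estimator based on an observation $Y$ is correct with probability at most $(\operatorname{Ent}(Y)+1)/\log(1/\rho)$. Here $\operatorname{Ent}$ is Shannon entropy.

Let $k_j=2^{6^j}$ for $1\le j\le J$, where $J$ is the largest index with $k_J\le\sqrt n$. Then $J\to\infty$ with $n$. Under distribution $j$, the points receive independent uniform labels from $[k_j]$, and the clusters are the nonempty label classes. Every partition has probability at most $k_j!/k_j^n\le k_j^{-n/2}$.

Fix a nonempty query $S$, and put $\theta_j=k_j^{-1/3}\le1/4$. The answer always has entropy at most $\log k_j$. It is nearly constant in two cases:

- If $|S|\le k_j^{1/3}$, the answer equals $|S|$ except with probability at most $|S|^2/k_j\le\theta_j$.
- If $|S|\ge k_j^2$, the answer equals $k_j$ except with probability at most $k_je^{-k_j}\le\theta_j$.

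In both cases its entropy is at most $\theta_j\log(e/\theta_j)+\theta_j\log k_j\le2\theta_j\log k_j$. The intervals $(k_j^{1/3},k_j^2)$ are disjoint, so $|S|$ lies in at most one of them. Hence
$$\sum_{j=1}^J\frac{\operatorname{Ent}_j(r(S))}{\log k_j}\le1+2\sum_j\theta_j\le2.$$

Fix the algorithm's coins. This fixes its $q$ queries. Let $\pi_j$ be its success probability under distribution $j$. Subadditivity of entropy and Fano's inequality give
$$\sum_{j=1}^J\pi_j\le\frac{4q+2J}{n}.$$
Averaging over the coins yields $2J/3\le(4\,\mathbb Eq+2J)/n$. Therefore $\mathbb Eq\ge J(n/6-1/2)=\omega(n)$. ∎

## Appendix C. Limitations and Future Work

For deterministic algorithms, the least number of rounds allowing $O(n)$ queries is now known to be two or three. We do not determine which. The algorithms assume exact answers and use queries of size up to $n$, whereas the algorithm of [5] uses queries of size $O(k)$. The constants are large and have not been optimized. In particular, the question in [5] of the optimal coefficient of $n$ is not addressed here.
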